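# Approximation Schemes for Server Cloud Scheduling with Small Cut Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Server Cloud Scheduling, the $n$ jobs of a task graph are distributed between a free sequential server and a paid cloud with unlimited parallelism. Edges between the two sides incur delays. Maack, Meyer auf der Heide and Pukrop gave an FPTAS for the makespan under a strict budget when every source and sink dividing cut has a constant number of edges. We only require that the largest *matching* in such a cut has constant size $\mu$, and obtain an efficient PTAS. For extended chains, where $\mu\le2$ and an FPTAS would imply P = NP, this lowers the approximation ratio from $2+\varepsilon$ to $1+\varepsilon$. If $\mu$ is constant and antichains have $O(\log n)$ jobs, we obtain an FPTAS, which contains the original theorem. For constant treewidth we give a $(2+\varepsilon)$-approximation and exclude a PTAS under the Exponential Time Hypothesis. Finally, unless P = NP, no constant approximation exists for the makespan of totally ordered jobs, nor for the cost under a strict deadline when all cuts have at most two edges.

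## 1 Introduction

Moving parts of a computation to the cloud buys parallelism, at the price of rental costs and data transfers. Maack, Meyer auf der Heide and Pukrop [15] introduced Server Cloud Scheduling (SCS) to study this tradeoff for jobs with precedence constraints. Their main algorithm is a fully polynomial-time approximation scheme (FPTAS) for task graphs in which only constantly many edges can lead from finished to unfinished jobs.

That assumption bounds both the degrees of the graph and the number of jobs that can run simultaneously. It fails as soon as one job distributes work to many others, which is a natural reason to use a cloud. For a sequence of such parallel phases, called an extended chain, the guarantee in [15] is $2+\varepsilon$. We give one approximation scheme for a class of graphs that contains both cases, and we show that two natural further extensions are impossible under standard assumptions.

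### 1.1 Problem

We use the model of [15]. An instance $I$ consists of a directed acyclic graph $G=(\mathcal J,E)$ on $n$ jobs, with a unique source $\mathcal S$ and a unique sink $\mathcal T$. Job $j$ takes time $p_s(j)\in\mathbb N_0$ on the server and $p_c(j)\in\mathbb N_0$ in the cloud. The source and sink are exceptions, with $p_s=0$ and $p_c=\infty$. Every edge has a delay $c(i,j)\in\mathbb N_0$.

A schedule gives each job a location $loc(j)\in\{s,c\}$ and a start time $\sigma(j)\in\mathbb N_0$. We write $p(j)=p_{loc(j)}(j)$ and $C(j)=\sigma(j)+p(j)$. Let $[\cdot]$ be the indicator of a condition. The schedule is *valid* if:

- **a)** any two distinct server jobs satisfy $C(i)\le\sigma(j)$ or $C(j)\le\sigma(i)$;
- **b)** every edge $(i,j)$ satisfies $C(i)+c(i,j)\,[loc(i)\ne loc(j)]\le\sigma(j)$.

Its *makespan* is $C(\mathcal T)$, and its *cost* is the sum of $p_c(j)$ over the cloud jobs. One either minimizes the makespan subject to a budget $b$, or minimizes the cost subject to a deadline $d$. We say that an algorithm *has guarantee $\alpha$* if it does both of the following:

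1. Given $b$, it finds a valid schedule of cost at most $b$ whose makespan is at most $\alpha$ times the optimum for $b$.
2. Given a feasible $d$, it finds a valid schedule of makespan at most $\alpha d$ whose cost is at most the optimum for $d$.

An *ideal* is a set $X\subseteq\mathcal J$ that is closed under predecessors. The edges leaving $X$ form its *cut*. The nonempty cuts are the source and sink dividing cuts of [15]. We use three parameters:

- $\psi$ is the largest number of edges in a cut;
- $\mu$, the *cut matching number*, is the largest number of pairwise vertex-disjoint edges in a cut;
- $w$ is the largest size of an antichain in the precedence order.

Clearly $\mu\le\psi$. Also $w\le\psi$, because every job of an antichain other than $\{\mathcal T\}$ has an edge leaving the ideal generated by that antichain.

The parameter $\psi$ can be much larger than $\mu$. An *extended chain* arises from a chain by replacing some edges $(i,j)$ by any number of parallel jobs between $i$ and $j$. Each of its cuts is covered by two consecutive chain jobs, so $\mu\le2$, while $\psi$ and $w$ can be linear in $n$. Running $k$ extended chains in parallel gives $\mu\le2k$. A chain in which every inner job also has an edge from $\mathcal S$ and an edge to $\mathcal T$ has $w=1$, $\mu\le3$ and $\psi\ge n-2$.

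### 1.2 Results

After some preparation in Section 2, we obtain guarantee $1+\varepsilon$ in time $2^w(n/\varepsilon)^{O(\mu)}\operatorname{poly}(|I|)$ in Section 3. This is an FPTAS for constant $\mu$ and $w=O(\log n)$, and it contains Theorems 8 and 9 of [15].

Our main result, in Section 4, removes the restriction on $w$. We obtain guarantee $1+\varepsilon$ in time
$$f(\varepsilon,\mu)\cdot n^{O(\mu)}\cdot\operatorname{poly}(|I|).$$
For constant $\mu$ this is an efficient PTAS (EPTAS): the exponent does not depend on $\varepsilon$. Processing times and delays are arbitrary, and the budget is never exceeded. SCS is strongly NP-hard on extended chains [15, Theorem 7], so an FPTAS for $\mu\le2$ would imply P = NP.

Section 5 gives guarantee $2+\varepsilon$ for the larger class of graphs of constant treewidth. Section 6 contains three lower bounds. Under the Exponential Time Hypothesis (ETH), constant pathwidth does not suffice for a PTAS. Unless P = NP, the makespan has no constant approximation for $w=1$, and the cost under a strict deadline has none for $\psi=2$. The last two results address questions from the concluding section of [15]. Table 1 summarizes the results.

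**Table 1.** Overview. The objective is the makespan under a strict budget unless stated otherwise.

| Task graph | Result in [15] | This paper |
|---|---|---|
| *Algorithmic results* | | |
| constant $\mu$, $w=O(\log n)$ | FPTAS if $\psi$ is constant | FPTAS |
| constant $\mu$ | FPTAS if $\psi$ is constant | EPTAS |
| extended chain | $2+\varepsilon$ | EPTAS |
| constant treewidth | $2+\varepsilon$ on extended chains | $2+\varepsilon$ |
| *Hardness results* | | |
| pathwidth at most 13 | strongly NP-hard | no PTAS under ETH |
| $w=1$ | weakly NP-hard | no ratio $2^{\log^{1-\delta}n}$ for fixed $\delta>0$, unless P = NP |
| $\psi=2$, cost under a strict deadline | approximability left open | no ratio $2^n$, unless P = NP |

### 1.3 Related Work

The closest work is [15]. From it we take the plan of running a dynamic program over ideals, with rounded times and exact costs. Pukrop's dissertation [18] also gives a 3-approximation for the makespan with unit sizes and delays. We are not aware of a later improvement for constant $\psi$ or for extended chains.

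Ait Aba, Munier Kordon and Pallez [2] consider two platforms that are both unbounded, and solve trees and series-parallel graphs in polynomial time. Jobs do not compete for a machine in their model. Jansen, Sinnen and Wang [13] give an EPTAS for a single fork-join graph with communication delays on identical processors, without a budget. Chen et al. [7] study cloud outsourcing with preemption and a carbon objective. The parameterized complexity of scheduling with bounded antichains or precedence delays is studied in [3, 5]. Guruswami, Ren and Tang [10] exclude constant approximations for non-uniform communication delays on identical machines.

Our proofs use several known ideas. Measuring cuts by their matchings is due to Vatshelle [20], whose results imply that $G$ has treewidth less than $3\mu$. Guessing the load of time windows goes back to Hall and Shmoys [11]. Shifting items into the space of larger ones is familiar from bin packing [8] and multiple knapsack [6]. Rounding sums along a tree of logarithmic depth is analyzed by Lampis [14]. Section 5 uses Graham's list scheduling argument [9], in its form for delays [17].

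The lower bounds build on the hardness of free games [1] and of label cuts [21]. We also use greedy codes for insertions and deletions as in Schulman and Zuckerman [19]. The idea that chains with incompatible timing patterns obstruct each other appears in the work of Mastrolilli and Svensson [16] on job shops.

## 2 Preliminary Results

### 2.1 Ideals and Bundles

Every cut is a bipartite graph. By König's theorem, it has a vertex cover of at most $\mu$ jobs.

Call two jobs *twins* if they have the same direct predecessors and the same direct successors. We call the equivalence classes *bundles*. Twins may have entirely different processing times and delays. Each bundle is an antichain. If one job of a bundle $B$ precedes one job of a bundle $B'$, then all jobs of $B$ precede all jobs of $B'$.

**Lemma 1.**

1. *An antichain meets at most $4^\mu$ bundles.*
2. *There are at most $(n+1)^\mu2^w$ ideals. If every antichain meets at most $m$ bundles, then at most $(n+1)^\mu2^m$ ideals are unions of bundles.*

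*Proof.* (1) Let $A$ be an antichain, and let $X$ be the ideal of all proper ancestors of its jobs. All edges entering $A$ belong to the cut of $X$. Take a vertex cover $Z$ of this cut with $|Z|\le\mu$. A job of $A\setminus Z$ has all its direct predecessors in $Z\cap X$. Hence at most $2^{|Z\cap X|}+|Z\setminus X|\le2^\mu$ sets of direct predecessors occur in $A$.

All edges leaving $A$ belong to the cut of the ideal $X\cup A$. By the same argument, at most $2^\mu$ sets of direct successors occur.

(2) Let $M$ be a maximal matching of $G$, and let $U$ be its set of endpoints. Order $M$ by setting $(i,j)<(i',j')$ if $j$ precedes $i'$. An antichain of this order lies in the cut of the ideal generated by its tails, so it has at most $\mu$ edges. By Dilworth's theorem, $M$ splits into at most $\mu$ chains, and hence so does $U$. There are therefore at most $(n+1)^\mu$ possibilities for the intersection $Y=X\cap U$ with an ideal $X$.

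Fix $Y$. A job $j\notin U$ has all its neighbors in $U$. If one of its direct predecessors is outside $Y$, then $j\notin X$. If one of its direct successors is in $Y$, then $j\in X$.

The undecided jobs form an antichain. Indeed, a path from an undecided $j$ to another undecided $j'$ has an inner vertex, and its last inner vertex lies in $Y$. Then its first inner vertex also lies in $Y$, which decides $j$. Thus at most $2^w$ choices remain, and at most $2^m$ if $X$ is a union of bundles. ∎

### 2.2 Repairing and Scaling Schedules

Fix the locations of all jobs and a topological order of $G$. The *constraint graph* has two kinds of arcs:

- for every edge $(i,j)$, an *edge arc* of length $p(i)+c(i,j)[loc(i)\ne loc(j)]$;
- from every server job $i$ to the next server job in the order, a *server arc* of length $p(i)$.

Given real tentative start times $\tau(j)\ge0$, the *violation* of an arc $(i,j)$ of length $x$ is $\max\{0,\tau(i)+x-\tau(j)\}$.

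**Lemma 2.** *If the violations along every path sum to at most $V$, we can compute in polynomial time a valid schedule with the given locations and makespan at most $\tau(\mathcal T)+p(\mathcal T)+V$.*

*Proof.* The constraint graph is acyclic. Start each job at the length of a longest path ending in it. This gives a valid schedule. The length of an arc $(i,j)$ is at most $\tau(j)-\tau(i)$ plus its violation. Summing along a path to $\mathcal T$ proves the bound. ∎

Every valid schedule has an order in which its start times violate no arc: sort by start time, then by completion time, and break the remaining ties topologically.

From now on, let $0<\varepsilon\le1$ with $1/\varepsilon$ an integer. For a rational deadline $d>0$, set
$$\varsigma=\varepsilon d/n,\qquad D=n/\varepsilon+2n.$$
The *scaled instance* replaces every finite processing time and every delay $x$ by $\lfloor x/\varsigma\rfloor+1$. A cloud job keeps its original, unscaled cost. All scaled processing times are positive, including those of the source and sink. Note that $n\le\varepsilon D$.

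An *$\alpha$-procedure* is an algorithm for scaled instances with the following property. If valid schedules of makespan at most $D$ exist, it returns a valid schedule of makespan at most $\alpha D$ that costs no more than any of them.

**Lemma 3.** *An $\alpha$-procedure yields an algorithm with guarantee $\alpha(1+2\varepsilon)$, using $O(|I|)$ calls and polynomial additional time.*

*Proof.* Take a valid schedule of makespan at most $d$. In the scaled instance, the tentative times $\sigma(j)/\varsigma$ violate each arc by at most 2. Lemma 2 gives a scaled schedule of the same cost and makespan at most $d/\varsigma+1+2(n-1)\le D$.

Conversely, multiplying the start times of a valid scaled schedule by $\varsigma$ gives tentative times that violate no arc in the original instance. The output of the procedure therefore yields makespan at most $\varsigma\alpha D=\alpha(1+2\varepsilon)d$. For deadline 0, we use $d=1/(4\alpha)$. The resulting makespan is an integer smaller than 1.

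Given a budget $b$, *accept* an integer $d\ge0$ if this method returns a schedule of cost at most $b$ and makespan at most $\alpha(1+2\varepsilon)d$. Every $d$ that is at least the optimal makespan is accepted, including $\sum_jp_s(j)$. Binary search finds an accepted $d$ such that $d=0$ or $d-1$ is rejected. This $d$ is at most the optimal makespan. ∎

Throughout Sections 3 to 5, we work with the scaled instance.

## 3 An FPTAS for Constant $\mu$ and Logarithmic Antichains

A *placement* of an ideal $X$ gives each of its jobs a location and a start time, with completion time at most $D$. Its *ready vector* is defined for $j\notin X$ and $\ell\in\{s,c\}$ by
$$r(j,\ell)=\min\Bigl\{D,\ \max_{i\in X,\ (i,j)\in E}\bigl(C(i)+c(i,j)[loc(i)\ne\ell]\bigr)\Bigr\},$$
where an empty maximum is 0. Truncating at $D$ is harmless, since a job that starts at time $D$ cannot finish by time $D$. When one more job is placed, the new ready vector can be computed from the old one.

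**Lemma 4.** *The placements of a fixed ideal have at most $(D+1)^{2\mu}$ different ready vectors.*

*Proof.* Let $Z$ be a vertex cover of the cut of $X$ with $|Z|\le\mu$. For $z\in Z\cap X$, record $loc(z)$ and $C(z)$. For $z\in Z\setminus X$, record $r(z,s)$ and $r(z,c)$. Each record has at most $(D+1)^2$ values. For any other job $j\notin X$, all direct predecessors in $X$ belong to $Z$. Thus the records determine $r$. ∎

**Theorem 1.** *SCS has an algorithm with guarantee $1+\varepsilon$ and running time $2^w(n/\varepsilon)^{O(\mu)}\operatorname{poly}(|I|)$.*

*Proof.* A state is a triple $(X,r,t)$ of an ideal, a ready vector, and the time $t\le D$ at which the server becomes free. We begin with $(\emptyset,0,0)$.

A transition selects a minimal job $j$ of $\mathcal J\setminus X$, a location $\ell$, and a start time $\sigma$ with $r(j,\ell)\le\sigma\le D-p_\ell(j)$. It adds $j$ to $X$ and updates $r$. If $\ell=s$, it requires $\sigma\ge t$ and sets $t=\sigma+p_s(j)$. If $\ell=c$, it pays the cost of $j$.

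Every path to a state with $X=\mathcal J$ describes a valid schedule of makespan at most $D$. Every such schedule arises by placing its jobs in order of start time. By Lemmas 1 and 4, at most $2^w(n+1)^\mu(D+1)^{2\mu+1}$ states are reachable, each with $O(nD)$ transitions. Generating them and finding a cheapest path is a 1-procedure. Apply Lemma 3 with $\varepsilon/2$. ∎

## 4 An EPTAS for Constant $\mu$

**Theorem 2.** *SCS has an algorithm with guarantee $1+\varepsilon$ and running time*
$$2^{(2^\mu/\varepsilon)^{O(1)}}\cdot n^{O(\mu)}\cdot\operatorname{poly}(|I|).$$
*In particular, makespan minimization under a strict budget has an EPTAS for every constant $\mu$.*

A large bundle has too many subsets to remember which of its jobs are finished. We also cannot process a bundle in one piece, since its jobs may have to fit into many small gaps left by other parts of the graph.

We therefore separate two decisions. We reserve anonymous *slots* on the server in chronological order, and we place the jobs of each bundle in a fixed order. A few counters compare the reserved time with the required time. We show that every schedule satisfies these comparisons, that satisfying them approximately suffices, and that an approximate solution can be found quickly.

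### 4.1 Plans and Runs

Let $m\le4^\mu$ be the largest number of bundles met by an antichain. It is the width of the order on the bundles, so it can be computed in polynomial time. Set
$$K=m/\varepsilon,\qquad u=1/\varepsilon^2+1,\qquad\eta=\frac1{uK},\qquad q=2/\eta+3,\qquad k=mKq.$$
Bernoulli's inequality gives $(1+\varepsilon)^{u-1}\ge1/\varepsilon$. The *level* of a length $p\in\{1,\dots,D\}$ is $\lfloor\log_{1+\varepsilon}p\rfloor$. Let $H$ be the level of $D$.

A *plan* for a bundle consists of an integer $a$, a power of two $\lambda\ge1$, and, for each of the $K$ *windows*
$$[a+h\lambda,\ a+(h+1)\lambda),\qquad h=0,\dots,K-1,$$
a partition of $\{0,\dots,H\}$ into at most $q$ intervals.

A *cell* is specified by a bundle, a plan, one of its windows, and an interval of that window's partition. It is *narrow* if the interval consists of one level, and *wide* otherwise. Given a bundle and its plan, a start time in a window and a length determine a unique cell.

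Fix an arbitrary order within each bundle. A state now consists of $(X,r,t)$, an integer $\Lambda$, and a set of *open* bundles with their plans. Initially $X$ is empty, all numbers are zero, and no bundle is open. There are three kinds of steps.

1. **Open.** Choose a bundle $B$ that is not open, is disjoint from $X$, and has all its direct predecessors in $X$. Open it with any plan satisfying $a=\min_{j\in B}r(j,s)$ and $\Lambda+\lambda\le3\varepsilon D$. Add $\lambda$ to $\Lambda$.
2. **Reserve.** Choose an open bundle, an integer $\sigma\ge t$ in one of its windows, and an integer $p\ge1$ with $\sigma+p\le D$. Reserve the slot $[\sigma,\sigma+p)$ and set $t=\sigma+p$. This step contributes $p$ to the *supply* of the corresponding cell.
3. **Place.** Choose an open bundle $B$ such that no other bundle is partly placed. Let $j$ be its first unplaced job. Choose $\ell$ and $\sigma$ with $r(j,\ell)\le\sigma\le D-p_\ell(j)$, add $j$ to $X$, and update $r$.
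   - If $\ell=c$, pay the cost of $j$.
   - If $\ell=s$, require $\sigma$ to lie in a window of $B$. The step contributes $p_s(j)$ to the *demand* of the corresponding cell. It neither checks nor changes $t$.

   If $j$ is the last job of $B$, close $B$ and delete its plan.

The reachable states and the steps form an acyclic *state graph*. A *run* is a path from the initial state to a state with $X=\mathcal J$. Supply and demand are sums along a path and are not stored in the states. We denote them by $\operatorname{su}$ and $\operatorname{de}$.

**Definition 1.** A path is *$\beta$-balanced* in a cell $F$ if $\operatorname{de}(F)\le\beta\operatorname{su}(F)$ and, when $F$ is wide, also $\operatorname{su}(F)\le\beta\eta\lambda$. Here $\lambda$ is the window length of $F$. A run is $\beta$-balanced if it is so in every cell.

A cell is *active* in a state if its bundle is open with its plan. Each open bundle contains a minimal job of $\mathcal J\setminus X$. Hence at most $m$ bundles are open, and at most $k$ cells are active. A bundle is opened at most once on a path, which gives the following property.

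> (∗) On every path, the states in which a given cell is active are consecutive. Only steps leaving these states contribute to the cell.

**Lemma 5.** *The state graph has size $(nD)^{O(\mu)}(\varepsilon^{-1}\log D)^{O(k)}$.*

*Proof.* The set $X$ consists of an ideal that is a union of bundles, together with an initial segment of at most one further bundle. By Lemma 1, there are at most $(n+1)^{\mu+1}2^m$ choices. Lemma 4 bounds the choices for $r$, and there are $O(D^2)$ choices for $t$ and $\Lambda$.

Given $X$, at most $m$ bundles are candidates for being open. For an open bundle with no placed job, the ready times have not changed since it was opened, so $r$ determines $a$. For the partly placed bundle, there are at most $D+1$ values of $a$. Apart from $a$, a plan has $O(\log D)\cdot(H+2)^{qK}$ possibilities. Since $H=O(\varepsilon^{-1}\log D)$, this bounds the number of states. The number of steps leaving a state is at most $O(nD^2)$ times this number of plans. ∎

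### 4.2 From a Schedule to a Run

**Lemma 6.** *For every valid schedule of makespan at most $D$, there is a 1-balanced run of the same cost with at most $3n$ steps.*

*Proof.* Go through the jobs in order of start time. At the first job of a bundle, open the bundle. At every server job, reserve exactly its processing interval. After the last job of a bundle, place all its jobs with their actual locations and start times. A bundle is then opened only after all preceding bundles have been closed. It remains to choose the plans.

*Window lengths.* Let $a_B$ be the value of $a$ prescribed when $B$ is opened. All server jobs of $B$ start at or after $a_B$. Define $L_B$ so that the last of them starts at $a_B+L_B-1$, and put $L_B=0$ if there are none.

If $B$ precedes $B'$, every job of $B$ finishes by $a_{B'}$. The intervals $[a_B,a_B+L_B)$ of comparable bundles are therefore disjoint. Each point of $[0,D)$ lies in at most $m$ of these intervals, so $\sum_BL_B\le mD$.

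Choose the least power of two $\lambda_B\ge1$ with $K\lambda_B\ge L_B$. The windows then contain the start times of all server jobs of $B$, and
$$\sum_B\lambda_B\le\sum_B(1+2L_B/K)\le n+2\varepsilon D\le3\varepsilon D.$$

*Partitions.* Consider the server jobs of $B$ that start in one window. If there are none, use a single interval. Otherwise, make the level of the last one a singleton interval. The other jobs have total length less than $\lambda_B$.

Scan the remaining levels in increasing order, adding up the lengths of their jobs. Whenever the sum exceeds $\eta\lambda_B$, make the current level a singleton and reset the sum to zero. This creates at most $1/\eta$ further singletons. Complete the partition with the maximal intervals of the remaining levels. There are at most $q$ intervals, and each wide cell has supply at most $\eta\lambda_B$. Supply equals demand in every cell. ∎

### 4.3 From a Run to a Schedule

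**Lemma 7.** *From a $(1+\varepsilon)$-balanced run, we can compute in polynomial time a valid schedule of the same cost and makespan at most $(1+18\varepsilon)D$.*

*Proof.* Keep the locations chosen by the run. Its start times $\sigma(j)$ satisfy condition b), but server jobs may overlap. Let $\lambda_B$ be the window length of $B$, so that $\Lambda=\sum_B\lambda_B\le3\varepsilon D$.

We attach every server job to a slot of the same bundle and window, either as a *regular* job or as a *surplus* job. Fix a bundle and one of its windows, of length $\lambda$.

*Narrow cells.* In a narrow cell $F$, pair jobs with slots until one of the two sets is exhausted. The paired jobs are regular and the others are surplus. A regular job is at most $1+\varepsilon$ times and at least $1-\varepsilon$ times as long as its slot. If surplus jobs exist, all slots are used. Their total length is therefore at most
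$$\operatorname{de}(F)-(1-\varepsilon)\operatorname{su}(F)\le2\varepsilon\operatorname{su}(F).$$

*Wide cells.* Let $F_1,F_2,\dots$ be the wide cells of the window in decreasing order of level, and process them in this order. Call a slot *full* if its regular jobs have total length at least its own length. Assign a job of $F_i$, as a regular job, to any slot of $F_1,\dots,F_{i-u}$ that is not yet full. If no such slot exists, the job is surplus.

The level of a regular job is at least $u$ below that of its slot. Its length is therefore at most $(1+\varepsilon)^{1-u}\le\varepsilon$ times the slot length. So the regular jobs of a slot again need at most $1+\varepsilon$ times its length.

Suppose surplus jobs arise, and let $F_i$ be the last cell that has one. At that point, all slots of $F_1,\dots,F_{i-u}$ are full with jobs from $F_1,\dots,F_i$. The total surplus length of the wide cells is thus at most
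$$\sum_{h\le i}\operatorname{de}(F_h)-\sum_{h\le i-u}\operatorname{su}(F_h)
\le\varepsilon\sum_{h\le i}\operatorname{su}(F_h)+u(1+\varepsilon)\eta\lambda
\le\varepsilon\sum_{h\le i}\operatorname{su}(F_h)+\frac{2\lambda}K.$$

Attach every surplus job to any slot of its own cell. Such a slot exists, because positive demand implies positive supply. The slots of the run are disjoint subintervals of $[0,D]$. Summing over all bundles and windows, the surplus jobs have total length at most
$$2\varepsilon D+2\Lambda.\tag{1}$$

*Order.* List each cloud job at its Place step, and each server job at the Reserve step of its slot. Within a slot, list the surplus jobs first and then the regular jobs in order of assignment. If an edge leads from $B$ to $B'$, then $B$ is closed before $B'$ is opened. The list is therefore a topological order.

*Tentative times.* Cloud jobs keep $\tau(j)=\sigma(j)$. Surplus jobs get the start time of their slot. The regular jobs of a slot are arranged consecutively from its start.

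A slot of a narrow cell has at most one regular job. In a slot of a wide cell, every regular job starts before the slot ends, and the slot has length at most $(1+\varepsilon)\eta\lambda\le\lambda$. Since $\sigma(j)$ and the start of the slot of $j$ lie in the same window,
$$-\lambda_B\le\tau(j)-\sigma(j)\le2\lambda_B\qquad\text{for all }j\in B.\tag{2}$$

*Violations.* A server arc leaving a surplus job is violated by at most the length of that job. An arc leaving the last regular job of a slot is violated by at most $\varepsilon$ times the slot length. No other server arc is violated. By (1), all server arcs together have violation at most $3\varepsilon D+2\Lambda$.

By (2), an edge arc from $B$ to $B'$ is violated by at most $2\lambda_B+\lambda_{B'}$. A path in the constraint graph uses at most one edge arc entering $B$, since all direct predecessors of $B$ are listed before all jobs of $B$. Likewise, it uses at most one edge arc leaving $B$. No arc leaves the bundle $\{\mathcal T\}$. The edge arcs of a path thus contribute at most $3\Lambda-2\lambda_{\{\mathcal T\}}$.

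Finally, $\tau(\mathcal T)+p(\mathcal T)\le D+2\lambda_{\{\mathcal T\}}$. Lemma 2 gives makespan at most $D+3\varepsilon D+5\Lambda\le(1+18\varepsilon)D$. ∎

### 4.4 Finding a Balanced Run

Storing the supply and demand of all active cells in the states would already give a PTAS. To keep $\varepsilon$ out of the exponent of $n$, we assemble paths by repeated doubling, so that the counters are rounded only logarithmically often (compare [14]).

**Lemma 8.** *Suppose that a 1-balanced run with at most $3n$ steps exists. In time $(nD)^{O(\mu)}(\varepsilon^{-1}\log D)^{O(k)}\operatorname{poly}(|I|)$, we can find a $(1+\varepsilon)$-balanced run that costs no more than any such run.*

*Proof.* Set $R=\lceil\log_2(3n)\rceil$ and $\rho=1+\varepsilon/(4R)$. Then $\rho^{2R}\le1+\varepsilon$.

The *boundary cells* of a path are the at most $2k$ cells active in its first or last state. Its *signature* lists $\lfloor\log_\rho\operatorname{su}(F)\rfloor$ and $\lfloor\log_\rho\operatorname{de}(F)\rfloor$ for these cells, with a special symbol for zero. Call a path *admissible* if it is $(1+\varepsilon)$-balanced in all other cells.

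For all states $v,v'$ and $i=0,\dots,R$, we compute a table $T_i(v,v')$ of admissible paths from $v$ to $v'$. The tables $T_0$ contain all paths with at most one step. To form $T_{i+1}(v,v')$, concatenate all pairs from $T_i(v,x)\times T_i(x,v')$, over all states $x$. Discard the inadmissible results, and keep one cheapest path for each signature.

Fix a 1-balanced run $P^*$ with at most $3n$ steps. We prove the following claim by induction on $i$.

> For every subpath $Q$ of $P^*$ from $v$ to $v'$ with at most $2^i$ steps, $T_i(v,v')$ contains a path of no greater cost whose supply and demand in every boundary cell are within a factor $\rho^i$ of those of $Q$.

For $i=0$, take $Q$ itself. For the induction step, split $Q$ at a state $x$ into $Q_1$ and $Q_2$, each with at most $2^i$ steps. Let $P_1$ and $P_2$ be the table entries given by the claim, and let $P=P_1P_2$.

Consider a cell that is active in at least one of $v,x,v'$. If it is active in $v$ or $x$, the contributions of $P_1$ and $Q_1$ agree within a factor $\rho^i$. Otherwise it is active only in $v'$ among these three states, and both contributions are zero by (∗). The symmetric statement holds for $P_2$ and $Q_2$. Thus $P$ and $Q$ agree within $\rho^i$ in all these cells.

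To see that $P$ is admissible, let $F$ be active in neither $v$ nor $v'$.

- If $F$ is active in $x$, then by (∗) all contributions of $P^*$ to $F$ occur in $Q$. So $Q$ is 1-balanced in $F$, and $P$ is $\rho^{2i}$-balanced in $F$.
- If $F$ is not active in $x$, then at most one of $P_1,P_2$ contributes to it. That path is admissible, and $F$ is not one of its boundary cells.

The table therefore keeps a path with the signature of $P$ and no greater cost. This loses at most one more factor $\rho$ and proves the claim.

A run has no boundary cells, so an admissible run is $(1+\varepsilon)$-balanced. We return a cheapest run in the tables $T_R$. By the claim, it costs no more than $P^*$.

Stored paths have at most $6n$ steps. Each pair of states thus has at most $(2+\log_\rho(6nD))^{4k}=(\varepsilon^{-1}\log D)^{O(k)}$ signatures. The running time follows from Lemma 5. ∎

*Proof of Theorem 2.* Lemmas 6 to 8 give a $(1+18\varepsilon)$-procedure. By Lemma 3, the guarantee is $(1+18\varepsilon)(1+2\varepsilon)\le1+56\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/56$.

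For $x\ge1$ we have $\log_2D=x\log_2D^{1/x}\le xD^{1/x}$, so $(\log_2D)^x\le x^xD$. Hence $(\varepsilon^{-1}\log D)^{O(k)}\le(k/\varepsilon)^{O(k)}D$. Since $k=O(64^\mu/\varepsilon^4)$ and $D=O(n/\varepsilon)$, the running time is as stated. ∎

**Corollary 1.** *Makespan minimization under a strict budget has an EPTAS on extended chains, and on any constant number of extended chains in parallel.*

## 5 Constant Treewidth

Treewidth and pathwidth refer to the underlying undirected graph. The ratio $2+\varepsilon$, previously known for extended chains, holds for all graphs of constant treewidth, including series-parallel graphs.

**Theorem 3.** *For constant treewidth, SCS has an algorithm with guarantee $2+\varepsilon$ and running time $\operatorname{poly}(|I|,1/\varepsilon)$.*

*Proof.* We find a cheapest placement of all jobs that satisfies condition b) and has total server time at most $D$. Every valid schedule of makespan at most $D$ is such a placement.

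Compute a nice tree decomposition of constant width [4] with an empty root bag. A table entry at a node specifies the locations and start times of the jobs in its bag, and the total server time of the jobs already forgotten. Its value is the least cost of those forgotten jobs. We check every edge whose endpoints are in the bag. A job's cost and server time are added when it is forgotten, and the totals of the two children are added at a join node. Each table has $D^{O(1)}$ entries.

Keep the resulting locations and apply list scheduling. A cloud job starts as soon as condition b) permits. Whenever the server is free and one of its jobs is ready, it starts such a job.

Trace a path backwards from $\mathcal T$, always choosing a direct predecessor that determined the ready time. At every moment before the makespan, a job of this path is running, a delay on the path is elapsing, or a job of the path is waiting for the busy server. The first two cases take at most $D$ time in total, because the placement satisfies b) and finishes by $D$. The third also takes at most $D$ time. This is a 2-procedure, and we apply Lemma 3 with $\varepsilon/4$. ∎

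## 6 Hardness of Approximation

We return to unscaled instances. Notation introduced for a reduction is local to it. The first two reductions use jobs of length zero, as the model permits. By condition a), such a server job cannot be executed strictly inside the processing interval of another server job.

### 6.1 Constant Pathwidth

**Theorem 4.** *Assuming ETH, there is a constant $\varepsilon_0>0$ such that the makespan has no polynomial-time $(1+\varepsilon_0)$-approximation on task graphs of pathwidth at most 13, even with budget 0.*

A *free game* consists of an answer set $A$ and relations $R_{x,y}\subseteq A^2$ for $x,y\in\{0,\dots,N-1\}$. Its *value* is the maximum, over answers $a_0,\dots,a_{2N-1}$, of the fraction of pairs $(x,y)$ with $(a_x,a_{N+y})\in R_{x,y}$.

We use the following result of Aaronson, Impagliazzo and Moshkovitz [1, Theorem 6 and Section 3.1]. For some constant $\gamma>0$, a 3SAT formula of size $\nu$ can be transformed in time $2^{\tilde O(\sqrt\nu)}$ into a free game that has value 1 if the formula is satisfiable, and value at most $1-\gamma$ otherwise. Their two question sets can be made equally large by duplicating questions uniformly, which preserves the value. We may assume that no relation is empty, since otherwise the formula is unsatisfiable.

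In our reduction, a *writer* encodes all answers in the lengths of consecutive server jobs. Each of $N$ *testers* checks $N$ relations by trying to use the server exactly between these jobs. Writer and testers interact through the server, so their interaction needs no edges.

Choose a constant $\delta>0$ with $1/\delta$ an integer and $6\delta<\gamma$. Set $Q=8^{1/\delta}$, and use the alphabet $\{Q,\dots,2Q-1\}$.

**Lemma 9.** *In polynomial time, we can find words $W(i,a)$, for $0\le i<2N$ and $a\in A$, with a common length $M$ and a common letter sum, such that no two of them have a common subsequence of length $\delta M$.*

*Proof.* Let $M$ be a multiple of $1/\delta$. A word shares a subsequence of length $\delta M$ with at most
$$\binom M{\delta M}^2Q^{M-\delta M}\le4^MQ^M/8^M=Q^M/2^M$$
words. Greedy selection therefore finds at least $2^M$ suitable words in time $Q^{O(M)}$. At least $2^M/(QM)$ of them have the same letter sum. This is at least $2N|A|$ for some $M=O(\log(2N|A|))$. ∎

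Let $L$ be $2N$ times the common letter sum, and let $\Delta=\delta NM$. Then $\Delta<L<4NQM$.

**Construction.** All processing times and delays are zero unless specified. A *tie* is an edge of delay $4L$. A job is *pinned* to a location by giving it processing time $4L$ at the other location. A schedule of makespan less than $4L$ respects all pins and puts tied jobs at the same location.

*Tracks.* Create a job $h_0$ pinned to the cloud, an edge $(\mathcal S,h_0)$ of delay $2L$, and an edge $(h_0,\mathcal T)$ of delay $L$. There is one track for the writer and one for each tester $z\in\{0,\dots,N-1\}$. Each track has its own hub jobs $h_1,\dots,h_{2N-1}$. All tracks share $h_0$ and $h_{2N}=\mathcal T$.

*Paths.* A path for $W(i,a)$ leads from $h_i$ to $h_{i+1}$ in its track. On the writer track, it has $M$ inner jobs whose server times are the letters of the word. On a tester track, it has $M+1$ inner jobs called *probes*, with an additional cloud-pinned job between any two consecutive probes. The edge from the $t$-th probe to the following pinned job has the $t$-th letter as its delay.

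*Options.* The paths belong to options, which are arranged in groups.

- The writer has one group for every $i\in\{0,\dots,2N-1\}$. For every $a\in A$, this group has an option consisting of a path for $W(i,a)$.
- Tester $z$ has one group for every $x\in\{0,\dots,N-1\}$. Let $y=(x+z)\bmod N$. For every $(a,a')\in R_{x,y}$, the group has an option consisting of paths for $W(x,a)$ and $W(N+y,a')$.

Each option has its own paths and a *switch* job. The switch has an edge from $\mathcal S$ and a tie to every writer job or probe of the option. The option is *on* if its switch is on the server.

*Guards.* For a group with switches $o_1,\dots,o_g$, add jobs $v_0,\dots,v_g$ with edges from $\mathcal S$. Pin $v_0$ to the server and $v_g$ to the cloud. For every $t\in\{1,\dots,g\}$, add a new *guard path* $e_1,\dots,e_6,h_0$ and the ties $(v_{t-1},e_1)$, $(v_t,e_3)$ and $(o_t,e_5)$. Pin $e_2$ to the cloud and $e_4,e_6$ to the server. Give delay $L$ to $(e_1,e_2)$, $(e_3,e_4)$ and $(e_5,e_6)$.

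When pins and ties are respected, all three of these delays are paid exactly if $v_{t-1}$ is on the server, $v_t$ is in the cloud, and option $t$ is off.

**Lemma 10.** *The task graph has pathwidth at most 13.*

*Proof.* Keep $\mathcal S,\mathcal T,h_0$ in every bag and treat the tracks one after another. Throughout tester $z$, also keep its hubs $h_N$ and $h_{N+z}$. Treat the groups of a track in increasing order, keeping the at most four hubs used by the current group. Each hub that is not kept throughout is used by just two consecutive groups.

Within a group, treat the options in order. For option $t$, keep $v_{t-1},v_t,o_t$ and traverse its guard path and word paths, two consecutive jobs at a time. A bag has at most $3+2+4+3+2=14$ jobs. ∎

**Lemma 11.** *If the game has value 1, there is a valid schedule of cost 0 and makespan $3L$. If there is a valid schedule of makespan at most $3L+\Delta$, the game has value at least $1-6\delta$.*

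*Proof.* Given answers that satisfy all relations, switch on the corresponding option in each group and switch off the others. If option $t$ is on, put $v_0,\dots,v_{t-1}$ on the server and $v_t,\dots,v_g$ in the cloud. Respect all ties and pins, and put all hubs except $\mathcal T$ in the cloud.

No guard path pays more than $2L$, so $h_0$ can be executed at time $2L$. The selected writer jobs then run consecutively until $3L$. Every tester has selected the same words, so its probes can be executed at the boundaries of these jobs. The paths of unselected options take no time. All cloud jobs have cost zero.

Conversely, consider a schedule of makespan at most $3L+\Delta<4L$. It executes $h_0$ between $2L$ and $2L+\Delta$. In each group, there is a $t$ with $v_{t-1}$ on the server and $v_t$ in the cloud. Option $t$ is on, since otherwise $h_0$ could not start before $3L$.

Select one option that is on in every group. Each track now spells a string of $2N$ codewords with letter sum $L$. The writer's options define answers $a_0,\dots,a_{2N-1}$. All selected word paths are executed within $[2L,3L+\Delta]$.

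Fix a tester, and consider the $2NM$ time intervals between consecutive probes on its selected paths. They occur in order and do not overlap, and each is at least as long as its letter. Times are integral, so at most $\Delta$ intervals are longer than their letters. At most $\Delta$ intervals contain a time step not covered by a selected writer job.

Every other interval is covered by selected writer jobs. Its endpoints are not interior to any such job, so it consists of whole jobs. Its length is less than $2Q$ and each job has length at least $Q$. It therefore consists of exactly one job, with the same letter. Hence the strings of the writer and the tester have a common subsequence of length at least $2NM-2\Delta$.

Suppose that the two strings use different codewords at $e$ of their $2N$ positions. The matching of letters preserves order, so it involves at most $4N$ pairs of codewords. A pair of distinct codewords contributes fewer than $\delta M$ letters. There are only $2N-e$ pairs of equal codewords, since words for different positions are distinct. Thus
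$$2NM-2\Delta\le(2N-e)M+4N\delta M,$$
which gives $e\le6\delta N$.

Each position belongs to one group of the tester. So at least $(1-6\delta)N$ of its groups agree with the writer in both words, and the writer's answers satisfy the corresponding relations. Every pair $(x,y)$ belongs to exactly one tester, which proves the claim. ∎

*Proof of Theorem 4.* Set $\varepsilon_0=\delta/(12Q)$, so that $(1+\varepsilon_0)3L\le3L+\Delta$. The construction takes time polynomial in the size of the game. By Lemmas 10 and 11, a $(1+\varepsilon_0)$-approximation would decide formulas of size $\nu$ in time $2^{\tilde O(\sqrt\nu)}$. This contradicts ETH [12]. ∎

### 6.2 Totally Ordered Jobs

Small antichains alone do not suffice either, because transitive edges carry their own delays.

In *Label Cut*, we are given an undirected graph with two terminals and one of $g$ labels on each edge. We seek a smallest set of labels whose edges separate the terminals. Zhang et al. [21] proved a hardness bound which implies that, for every fixed $\delta>0$, approximation within $2^{\log^{1-\delta}\nu}$ is NP-hard. Here $\nu$ is the input length.

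**Theorem 5.** *For every fixed $\delta>0$, it is NP-hard to approximate the makespan within $2^{\log^{1-\delta}n}$, even if $w=1$ and the budget is 0.*

*Proof.* Create a job for every vertex. For every edge $e=\{v,v'\}$, create jobs $e^1,e^2$, edges $(v,e^1)$ and $(v',e^2)$ of delay $g+1$, and an edge $(e^1,e^2)$ of delay 1. The first terminal has $p_c=g+1$ and the second has $p_s=g+1$. All other processing times of these jobs are zero.

List $\mathcal S$ first, followed by the vertex jobs. Then, for each label in turn, list all its jobs $e^1$ followed by all its jobs $e^2$. End with $\mathcal T$. Join consecutive jobs by edges of delay zero where no edge exists yet. This gives $w=1$.

In a schedule of makespan at most $g$, the terminals have different locations, and each of $e^1,e^2$ has the location of its vertex. The labels of the edges between the two locations form a label cut. Each of these labels causes a delay in its own part of the list. The makespan is therefore at least the size of this cut. From a schedule of larger makespan, we return all $g$ labels.

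Conversely, delete the edges of a label cut. Put the component of the first terminal on the server and all other vertices in the cloud. Give $e^1,e^2$ the locations of their vertices. Follow the list, advancing time by one between the jobs $e^1$ and the jobs $e^2$ of each deleted label. This schedule is valid, has cost zero, and has makespan equal to the number of deleted labels.

The reduction preserves approximation ratios, and $n$ is polynomial in $\nu$. The theorem follows from the bound for Label Cut with $\delta/2$. ∎

### 6.3 Cost Under a Strict Deadline

When minimizing the cost, our schemes extend the deadline by a factor $1+\varepsilon$, as does the scheme for constant $\psi$ in [15]. For chains, where $\psi=1$, no extension is needed [15, Theorem 4]. It becomes necessary at $\psi=2$. The reduction is similar in spirit to the Partition reduction for three chains in [3].

**Theorem 6.** *It is NP-hard to approximate the cost under a strict deadline within a factor $2^n$, even on feasible instances with $\psi=2$ and no communication delays.*

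*Proof.* Take a Partition instance of positive integers $a_1,\dots,a_g$ with sum $2A$. Set
$$n=4g+3,\qquad U=2(4Ag+2A),\qquad Y=2^nU+1,\qquad d=4Ag+2A+Y.$$
Create two identical chains starting at $\mathcal S$. For each $i$, a chain contains an item job with $p_s=2A$ and $p_c=2A+a_i$, followed by a spacer with $p_s=d+1$ and $p_c=2A$. Both chains lead to a job $z$ with $p_s(z)=Y+A$ and $p_c(z)=Y$, which leads to $\mathcal T$. Then $\psi=2$. Putting all inner jobs in the cloud meets the deadline.

Suppose that a schedule meets the deadline with $z$ on the server. Both chains finish by $4Ag+A$. Each copy of item $i$ therefore starts in $[4A(i-1),\,4A(i-1)+A]$, so the two copies cannot both use the server. In each chain, the numbers $a_i$ of the cloud items sum to at most $A$. Every item is in the cloud in at least one chain, so these two sets form a partition with equal sums.

Conversely, given such a partition, let each chain send the items of one part and all spacers to the cloud. Run both chains without waiting. The server copy of item $i$ runs within $[4A(i-1),\,4A(i-1)+3A]$, so there are no conflicts. Both chains finish at $4Ag+A$, and $z$ fits on the server.

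The optimal cost is thus at most $U$ if a partition exists, and at least $Y>2^nU$ otherwise. ∎

## 7 Future Work

**Constant $\mu$.** The exponent of $n$ in Theorem 2 is linear in $\mu$. We do not know whether running time $f(\varepsilon,\mu)\operatorname{poly}(|I|)$ is possible. It would also be useful to reduce the dependence on $\varepsilon$, and to treat the model of [15] with several servers and clouds.

**Constant treewidth.** Theorems 3 and 4 leave the best ratio between a constant greater than 1 and $2+\varepsilon$, assuming ETH. They do not settle whether series-parallel graphs admit a PTAS.

**General graphs.** Theorem 5 excludes polylogarithmic ratios unless P = NP, but it uses widely differing delays. The best ratio for uniform delays remains to be determined.
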